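\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cE{{\cal E}}
\def\cB{{\cal B}}
\def\cL{{\cal L}}
\def\oP{\overline{P}}
\def\gp{\gamma_{\rm p}}
\def\Hp{H_{\rm p}}
\def\php{\phi_{\rm p}}
\def\ek{\varepsilon_k}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{A comparison argument for the exponents of the freezing transition on random trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Near the freezing transition of a random constraint satisfaction problem, changing one variable of a solution forces many others to change. Montanari and Semerjian for XORSAT, and Semerjian for coloring and satisfiability, derived the critical exponents of these rearrangements from scaling assumptions. We prove the power laws on random trees, up to constant factors, by trapping the size distribution between two explicit functions. The proof covers $k$-XORSAT and $q$-coloring for all $k,q\ge3$, and $k$-SAT for all sufficiently large $k$ with the stationary fields generated by a free boundary. For other $k$ it covers $k$-SAT under a non-degeneracy condition on the order parameter equation, which we do not verify. The exponent parameter predicted for $k$-SAT needs a correction factor, and we show that this factor differs from one at large $k$.
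\end{abstract}

\maketitle

\section{Introduction}

A constraint satisfaction problem asks for an assignment of discrete variables that obeys a list of local rules. We shall deal with three such problems:
\begin{itemize}
\item[$\bullet$] $k$-XORSAT, where each rule fixes the parity of $k$ boolean variables;
\item[$\bullet$] $q$-COL, where the vertices of a graph take one of $q$ colors and neighbors must differ;
\item[$\bullet$] $k$-SAT, where each rule, or clause, forbids one configuration of $k$ boolean variables.
\end{itemize}
The rigidity of a variable in a solution can be measured by the least number of changes needed to reach a solution in which it takes another value. On random trees this number is finite at low constraint density. Beyond the freezing threshold it is infinite with positive probability.

The main result of Semerjian~\cite{Se}, which extends his work with Montanari on XORSAT~\cite{MoSe}, describes the approach to this threshold. At distance $\delta$ below it, the tail of the size distribution has a long plateau. The plateau is approached as $n^{-a}$, left as $n^b$, and ends at sizes of order $\delta^{-\nu}$, where
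\begin{equation}
\nu=\frac1{2a}+\frac1{2b}\ ,\qquad
\frac{\Gamma(1-a)^2}{\Gamma(1-2a)}=\frac{\Gamma(1+b)^2}{\Gamma(1+2b)}=\lambda
\label{eq_exp}
\end{equation}
and $\lambda$ depends on the model. These are the relations found by G\"otze in mode-coupling theory~\cite{Go}. The derivation in~\cite{MoSe,Se} postulates an algebraic decay and two scaling limits, expands generating functions in each of the three regimes, and matches the results. Freezing thresholds have since been located rigorously in several random graph models~\cite{Mo,MoRe}, but we know of no earlier proof of the exponents.

We replace the three expansions by one comparison. The size of a rearrangement is one plus the sum of the points of a Poisson process. On the plateau, the sum exceeds $t$ while no single point does mainly because two points add up to more than $t$. This two-point probability is monotone in the intensity, and for a power law it is a Beta integral. We can therefore write down two functions that the tail cannot cross, and read all three exponents from them. No generating function or scaling limit is needed. Comparison with sub- and supersolutions is a classical method; see~\cite{AuCa,Mor} for its use on other recursions involving sums and minima. The quadratic form that appears below is that of~\cite{Go}.

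We obtain the power laws up to constant factors, which is the meaning given to the symbol $\sim$ in~\cite[Sec.~II\,B]{MoSe}. For XORSAT and COL this is the full result, for all $k,q\ge3$. For SAT we fall short in one respect. The proof uses a precise form, called (F) below, of the bifurcation assumed in~\cite{Se}. We verify (F) only for large $k$, with the stationary fields generated by a free boundary. In that case we also prove that the value of $\lambda$ given for SAT in~\cite{Se} is not exact, and we give the correct one.

Section~\ref{sec_def} fixes the notation and Sec.~\ref{sec_rec} derives the recursions. The theorem is stated in Sec.~\ref{sec_thm} and proved in Sec.~\ref{sec_proof}, first in a general setting and then for each model. Open questions are listed in Sec.~\ref{sec_conclu}, and the Appendix verifies (F) at large $k$. The passages on SAT are not needed for the other two models.

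\section{Definitions}
\label{sec_def}

The ensembles are those of~\cite{Se}. A tree of depth $L$ is grown from a root variable. In XORSAT and SAT, each variable of depth less than $L$ is the parent of a Poisson number of constraints, of mean $\alpha k$. Each constraint has $k-1$ new variables and uniformly random signs. In COL the number of children is Poisson of mean $\bar c$. The initial solution is uniform in XORSAT and COL. In SAT it is weighted by i.i.d.\ fields at depth $L$, whose law is stationary in the sense of Sec.~\ref{sec_rec_sat}.

The minimal size of a rearrangement (m.s.r.) is the least Hamming distance from the initial solution to a solution with another value at the root. For real $t\ge0$, let $Q(t)$ be the $L\to\infty$ limit of the probability that it exceeds $t$. Set
\[
\phi=\lim_{t\to\infty}Q(t)\ ,\qquad n_\epsilon=\min\{n: Q(n)\le\epsilon\}\ .
\]
We use common parameters $d\ge2$ and $\gamma$ for the three models:
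\[
(d,\gamma)=(k-1,\ \alpha k)\ \ \text{(XORSAT)},\qquad
\Big(q-1,\ \frac{\bar c}{q-1}\Big)\ \ \text{(COL)},\qquad
\Big(k-1,\ \frac{\alpha k}{2^k}\Big)\ \ \text{(SAT)}.
\]
The threshold is $\gp=\inf\{\gamma:\phi>0\}$. We write $\php$ for the value of $\phi$ there, and $\delta=\gp-\gamma$. The letters $c,C$ denote positive constants independent of $\delta$ and $t$, and $f\asymp g$ means $cg\le f\le Cg$.

For $p,p'>-1/2$ define
\[
G(p,p')=\frac{\Gamma(1+p)\Gamma(1+p')}{\Gamma(1+p+p')}
=\exp\Big[-\int_0^p\!\!\int_0^{p'}(\ln\Gamma)''(1+s+s')\,ds'\,ds\Big]\ .
\]
Since $(\ln\Gamma)''>0$, we have $G>1$ when $p,p'$ have opposite signs. When they have the same sign, $G$ decreases strictly with $|p|$ and $|p'|$. Also $G(0,0)=1$, and $G(p,p)\to0$ as $p\to-1/2$ or $p\to\infty$. For $0<\lambda<1$, Eq.~(\ref{eq_exp}) thus determines unique $a\in(0,1/2)$ and $b>0$.

\section{Minimal size rearrangements as Poisson sums}
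\label{sec_rec}

We rederive the recursions of~\cite{MoSe,Se} in the form
\begin{equation}
N=1+Y_1+\dots+Y_l\ ,
\label{eq_N}
\end{equation}
where the $Y_i$ are the points of a Poisson process on $\{1,2,\dots,\infty\}$ with intensity $\Pi$ of mass $\gamma$. We write
\[
H(t)=\Pi(t,\infty]\ ,\qquad \cE_t=\{N>t,\ \text{and}\ Y_i\le t\ \text{for all}\ i\}\ .
\]

\subsection{$k$-XORSAT and $q$-COL}

In XORSAT, flipping the root violates every constraint around it. Each is repaired at least cost by flipping the cheapest of its $d$ other variables. The m.s.r.\ is therefore given by (\ref{eq_N}), each $Y_i$ being the minimum of $d$ independent copies of $N$ from the previous generation.

In COL, giving the root a new color forces exactly the children of that color to change, and any other color suits them. The numbers of children carrying the $d$ possible new colors are independent and Poisson of mean $\gamma$. By symmetry, the m.s.r.\ of a child in its subtree is independent of its color. The same recursion therefore holds, with $N$ the cost of one given new color and $Y$ the m.s.r.

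The variable $\min(N,n+1)$ depends only on the $\min(Y_i,n)$. By induction on $n$, its law is the same for all $L>n$ and is continuous in $\gamma$. This defines the limit $L\to\infty$, in which we work from now on. With $T(t)=\PP(N>t)$ we have $H=\gamma T^d$, while $Q=T$ for XORSAT and $Q=T^d$ for COL. Splitting according to whether some point exceeds $t$ gives
\begin{equation}
T(t)=V(T(t))+\PP(\cE_t)\ ,\qquad V(T)=1-e^{-\gamma T^d}\ .
\label{eq_scalar}
\end{equation}

\subsection{$k$-SAT}
\label{sec_rec_sat}

The \emph{reference value} of a variable is the one that does not satisfy its parent clause; for the root it is an arbitrary fixed value. Let $\xi$ be the log-odds of this value in the subtree of the variable, and $x(\xi)=1/(1+e^{-\xi})$ its probability. A clause below the variable is \emph{positive} if the reference value satisfies it, and \emph{negative} otherwise. It contributes $+\zeta$ or $-\zeta$ to $\xi$ accordingly, where
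\[
\zeta(\xi_1,\dots,\xi_d)=-\ln\big(1-x(\xi_1)\cdots x(\xi_d)\big)\ .
\]
Let $F(\mu_1,\dots,\mu_d)$ be the image of a product measure under $\zeta$, and $F(\mu)=F(\mu,\dots,\mu)$. A law $P$ is \emph{stationary} if it is the law of $\sum\zeta^+-\sum\zeta^-$ for two independent Poisson processes of intensity $2^d\gamma F(P)$. The ensemble is specified by a choice of stationary law $P=P_\gamma$. This law is symmetric, so $\oP=2x\,P$ is a probability measure.

Let $N$ be the m.s.r.\ when the solution is conditioned to give the variable its reference value. Flipping the variable violates a positive clause exactly when its $d$ children take their reference values. Given the tree, this happens independently for each positive clause, with probability $\prod_ix(\xi_i)$. The subtrees of the children are then independent, and the repair costs $Y=\min_iN_i$. No other clause is violated, so (\ref{eq_N}) holds. The limit $L\to\infty$ of the law of $(\xi,N)$ exists by the same induction as before, which now starts from stationarity.

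Define the measures
\[
\mu_t=\E[2x(\xi);\ \xi\in\cdot\,,\ N>t]\ ,\qquad J_t=\E[2x(\xi);\ \xi\in\cdot\,,\ \cE_t]\ .
\]
By symmetry between the two values of the root, $\mu_t$ has mass $Q(t)$. The marks $\zeta$ of the violated clauses with $Y>t$ form a Poisson process of intensity $\pi_t=\gamma F(\mu_t)$. In particular $H=\gamma Q^d$.

Consider any Poisson sub-process of the positive clauses, with intensity $\pi$. On the event that it is empty, $\xi$ has the unnormalized law $P*e^{-\pi}$, the exponential being taken for convolution. Hence
\begin{equation}
\mu_t=V(\mu_t)+J_t\ ,\qquad V(\mu)=2x\,\big(P-P*e^{-\gamma F(\mu)}\big)\ .
\label{eq_measure}
\end{equation}
The same interpretation shows that $V$ is an increasing map of $[0,\oP]=\{\mu:0\le\mu\le\oP\}$ into itself. Fixed points will always be taken in this set.

\subsection{The order parameter}

We regard (\ref{eq_scalar}) as the case $\mu_t=T(t)$, $\oP=1$ of (\ref{eq_measure}). A finite sum of finite points is finite, so $\PP(\cE_t)\to0$ as $t\to\infty$. The decreasing limit $\mu_\infty$ is thus a fixed point of $V$. A point $Y_i\ge t$ forces $N>t$, whence
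\begin{equation}
\mu_t\ge V(\mu_{t-})\ .
\label{eq_step}
\end{equation}
Since $\mu_0=\oP$, induction shows that every $\mu_n$ dominates every fixed point. So $\mu_\infty$ is the \emph{largest} fixed point of $V$, as in mode-coupling theory~\cite{GoSj}. This determines $\phi$ in all three models.

For XORSAT and COL, the non-zero fixed points correspond to the roots of $\gamma=H/(1-e^{-H})^d$. The right-hand side diverges at $0$ and $\infty$ and has a single critical point $\Hp$. Therefore
\begin{equation}
e^{\Hp}-1=d\Hp\ ,\qquad \gp=\frac{\Hp}{(1-e^{-\Hp})^d}\ ,
\label{eq_thr}
\end{equation}
with $\php=1-e^{-\Hp}$ for XORSAT and $\php=(1-e^{-\Hp})^d$ for COL. The convex function $e^H-1-dH$ has positive slope at its positive root. This gives $e^{\Hp}>d$, that is $d\Hp>d-1$.

\section{The critical behavior in random tree ensembles}
\label{sec_thm}

For SAT the fixed point is a measure, and we must say what it means for it to appear through an ordinary fold bifurcation. Let $C^j_b$ be the space of functions with bounded continuous derivatives of orders $0$ to $j$, normed by the largest of their suprema. For a finite signed measure $\chi$, write $\la f,\chi\ra=\int f\,d\chi$. Let $\|\chi\|$ be its total variation and $|\chi|$ its norm in the dual of $C^2_b$. On finite positive measures, $|\cdot|$ metrizes weak convergence. Let $V_{\rm p}$ be the map $V$ at $\gp$.

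Condition (F) is that $0<\gp<\infty$ and that the following hold.
\begin{itemize}
\item[(F1)] \emph{Marginal fixed point.} $V_{\rm p}$ has exactly one non-zero fixed point $\varphi$. Its differential $\cL=DV_{\rm p}(\varphi)$ satisfies $\cL A=A$ and $\cL^*\ell=\ell$, for a probability measure $A$ and a function $\ell\in C^6_b$ with $\inf\ell>0$.
\item[(F2)] \emph{No other marginal direction.} Put $\cL_\mu=\int_0^1DV_{\rm p}(\varphi+s(\mu-\varphi))\,ds$. Then $|\chi|\le C|\chi-\cL_\mu\chi|$ for all $\chi$ of mass zero and all sub-probability measures $\mu$ with $|\mu-\varphi|$ small.
\item[(F3)] \emph{Non-degeneracy.} We have $\la\ell,D^2V_{\rm p}(\varphi)(A,A)\ra<0$. For small $\delta>0$, $|P_\gamma-P_{\gp}|\le C\delta$ and $\la\ell,\varphi-V(\varphi)\ra\ge c\delta$.
\end{itemize}
The sizes of the rearrangements do not enter this condition. When it holds we define
\[
U=P_{\gp}*e^{-\gp F(\varphi)}\ ,\qquad \Lambda(\pi)=\la2x\ell,U*\pi\ra\ ,\qquad
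A_i=F(\underbrace{A,\dots,A}_{i},\varphi/\php,\dots,\varphi/\php)\ .
\]

\begin{theorem}
\label{thm}
Consider the tree ensemble of $k$-XORSAT with $k\ge3$, of $q$-COL with $q\ge3$, or of $k$-SAT with $k\ge3$ under condition (F). Put
\begin{equation}
\lambda=\frac{d-1}{d\Hp}\quad\text{(XORSAT, COL)},\qquad
\lambda=\frac{d-1}{d\Hp}\,\frac{\Lambda(A_2)}{\Lambda(A_1*A_1)}\quad\text{(SAT)},
\label{eq_lambda}
\end{equation}
where $\Hp=\gp\php^d$ for SAT. Then $0<\lambda<1$. Let $a,b,\nu$ be given by (\ref{eq_exp}), and fix $\epsilon_0\in(0,\php)$. For small $\delta>0$, uniformly in $\epsilon$,
\begin{equation}
n_\epsilon\asymp
\begin{cases}
\big(\epsilon-\php+\sqrt\delta\big)^{-1/a} & \text{if }\ \php\le\epsilon<1\ ,\\[1mm]
\delta^{-\nu}\big(\php-\epsilon+\sqrt\delta\big)^{1/b} & \text{if }\ \epsilon_0\le\epsilon\le\php\ .
\end{cases}
\label{eq_main}
\end{equation}
In particular $n_\epsilon\asymp\delta^{-\nu}$ for each fixed $\epsilon\in(0,\php)$. At the threshold, $Q(n)-\php\asymp n^{-a}$ for $n\ge1$.
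\end{theorem}

\begin{theorem}
\label{thm_k}
Let $k$ be sufficiently large. For $\gamma\le2\ln k$, the field recursion of $k$-SAT started from zero fields converges to a stationary law. With these laws $\gp<2\ln k$, condition (F) holds, and
\[
\frac{\Lambda(A_2)}{\Lambda(A_1*A_1)}=1-2^{-k}(1+o(1))\qquad(k\to\infty)\ .
\]
\end{theorem}

For XORSAT and COL, (\ref{eq_lambda}) agrees with~\cite{Se}. For SAT that paper gives only the first factor, $2^k(k-2)/[\alpha_{\rm p}k(k-1)\php^{k-1}]$. Its expansion leaves out a field-dependent term of order $n^{-2a}$, which is the order that fixes $\lambda$. That term cancels when the equation is paired with the left eigenfunction $\ell$, as in multicomponent mode-coupling theory~\cite{Go}. It need not cancel under a plain average over the fields.

\section{Proof of the power laws}
\label{sec_proof}

\subsection{General case}

Consider Poisson sums (\ref{eq_N}) indexed by small $\delta>0$, of total intensity $\gp-\delta$, and fix $\Hp\in(0,\gp)$ and $\lambda\in(0,1)$. Put
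\[
u(t)=H(t)-\Hp\ ,\qquad r(t)=|u(t)|+\sqrt\delta\ .
\]
The function $u$ is non-increasing and right-continuous. For $0\le m\le t'\le t$ let
\[
D(m,t')=\{(s,s')\in(m,t]^2:\ s+s'>t'\}\ .
\]
Let $\cE(m,t')$ be the event that exactly two points exceed $m$ and that they form a pair in $D(m,t')$.

We assume that there is a random weight $W$, with $0\le W\le C$ and $\E[W\,|\,\text{points}]\ge c$, and a number $\Delta\asymp\delta$, such that:
\begin{itemize}
\item[(B1)] $\E[W;\cE_t]=(1-\lambda)u(t)^2+\Delta+O(r(t)^3)$;
\item[(B2)] $\E[W;\cE(m,t')]=\Pi^{\otimes2}(D(m,t'))+O(r(m)^3+r(t)^3)$;
\item[(B3)] if $\delta\to0$ and $\PP(\cE_t)\to0$, then $H(t)$ can accumulate only at $0$ and $\Hp$;
\item[(B4)] if $\delta\to0$ and $\liminf u(t-)\ge0$, then $\liminf u(t)\ge0$.
\end{itemize}
In the last two, $t$ may vary with $\delta$. The first two are automatic unless the $r$'s are small. For XORSAT and COL the weight will be a constant.

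\begin{proposition}
\label{prop}
Assume (B1)--(B4) and fix $\epsilon_0>0$. Let $t(v)=\min\{t:u(t)\le v\}$. For small $\delta$, uniformly in $\epsilon_0-\Hp\le v<u(0)$,
\[
t(v)\asymp(v+\sqrt\delta)^{-1/a}\quad(v\ge0)\ ,\qquad
t(v)\asymp\delta^{-\nu}(|v|+\sqrt\delta)^{1/b}\quad(v\le0)\ .
\]
For fixed large $t$, the limit points of $u(t)$ as $\delta\to0$ lie in $[ct^{-a},Ct^{-a}]$.
\end{proposition}

\subsubsection{Rough bounds}

\begin{lemma}
\label{lem_rough}
(a) We have $\Pi\{t\}\le Cr(t)^2$. There is $p>0$ such that $r(\theta t)\le C\theta^{-p}r(t)$ for $0<\theta\le1$.

(b) For each $\epsilon>0$ there is $K$ such that, for small $\delta$ and all $t\ge1$, $H$ cannot stay in the set $\{h\ge\epsilon:\ |h-\Hp|\ge\epsilon\}$ throughout $[t,Kt]$.
\end{lemma}

\begin{pf}
(a) The event $\cE_t$ occurs if the process consists of one point at $t$, or of two points in $(t/2,t]$. So (B1) gives $\Pi\{t\}+\Pi(t/2,t]^2\le Cr(t)^2$. It follows that $r(t/2)\le Cr(t)$, and we iterate this bound.

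(b) By (B3), $\PP(\cE_s)\ge c$ whenever $H(s)$ is in the set. Choose $K_1>1$ with $\PP(1+l>K_1)\le c/2$. For $s\ge1$, the event $\cE_{K_1s}$ requires a point in $(s,K_1s]$ or $1+l>K_1$. Hence $H(s)-H(K_1s)\ge c/2$ whenever $H(K_1s)$ is in the set. At most $2\gp/c$ successive drops of this size are possible.
\end{pf}

\subsubsection{Two barriers}

For finite sums $f,g$ of powers with exponents above $-1/2$, define the symmetric bilinear form
\[
\cB(f,g)(t)=(1-\lambda)f(t)g(t)-\iint_{D(0,t)}f'(s)g'(s')\,ds\,ds'\ .
\]
The Beta integral gives $\int_0^1ps^{p-1}(1-(1-s)^{p'})\,ds=1-G(p,p')$ for $p>0$, and by analytic continuation for $p>-1/2$. Therefore
\begin{equation}
\cB(t^p,t^{p'})=B(p,p')\,t^{p+p'}\ ,\qquad B=G-\lambda\ .
\label{eq_beta}
\end{equation}
Equation~(\ref{eq_exp}) says that $B(-a,-a)=B(b,b)=0$. This suggests a difference of two powers as an approximation to $u$. For $K,\sigma>0$ put
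\begin{equation}
y=(t/K)^{-a}\ ,\qquad z=\sigma^{1+b/a}(t/K)^b\ ,\qquad \rho=\max(y,z)\ .
\label{eq_yz}
\end{equation}
The two powers cross at height $\sigma$, so $\min(y,z)\le\sigma\le\rho$ and $|y-z|+\sigma\asymp\rho$. With $f_s=y^s-z^s$, the barriers are
\[
w_\pm=f_1\pm g\ ,\qquad g=\beta\sqrt\sigma\,f_{1/2}-f_{1+\eta}\ .
\]
The first term of $g$ controls the crossing region. The second will absorb the error terms.

\begin{lemma}
\label{lem_bar}
Fix $\eta\in(0,1)$ with $a(1+\eta)<1/2$. There are $\beta,\rho_0,C_0>0$ such that, at every $t$ with $\rho=\rho(t)\le\rho_0$:

(a) $w_\pm'(t)<0$, $\ |w_\pm-f_1|\le|f_1|/2$, and $|w_\pm'(s)|\le C\rho\,t^{1/2}s^{-3/2}$ for $0<s\le t$;

(b) $\cB(w_+,w_+)\ge c\rho^{2+\eta}-C_0\sigma^2$ and $\cB(w_-,w_-)\le-c\rho^{2+\eta}-\sigma^2/C_0$.

\noindent No constant depends on $K$ or $\sigma$.
\end{lemma}

\begin{pf}
(a) We have $-tf_1'=ay+bz$, $\ |tg'|\le C(\beta+\rho^\eta)\rho$ and $|g|\le(\beta+2\rho^\eta)|f_1|$. The first two claims follow for small $\beta$ and $\rho_0$. The third holds because each of the six monomials of $w_\pm$ has exponent above $-1/2$ and size at most $\rho$ at $t$.

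(b) By (\ref{eq_beta}),
\[
\cB(f_1,f_s)=B(-a,-as)\,y^{1+s}+B(b,bs)\,z^{1+s}-B(-a,bs)\,yz^s-B(b,-as)\,zy^s\ .
\]
The first two values of $B$ have the sign of $1-s$, and the last two are positive. Consequently, with $c_0=2B(-a,b)>0$,
\[
\cB(f_1,f_1)=-c_0yz\ ,\qquad \cB(f_1,f_{1+\eta})\le-c\rho^{2+\eta}\ ,\qquad
\sqrt\sigma\,\cB(f_1,f_{1/2})\ge c\sigma^{1/2}\rho^{3/2}-C\sigma\rho\ge\sigma\rho-C'yz\ .
\]
The last inequality is clear when $\rho/\sigma$ is large, and when $\rho/\sigma$ is bounded it follows from $yz\asymp\sigma^2$. We also have $yz\le\sigma\rho$ and $|\cB(g,g)|\le C(\beta^2\sigma\rho+\rho^{2+2\eta})$. Expanding the squares, for small $\rho_0$,
\begin{align*}
-\cB(w_-,w_-)&\ge(c_0-2\beta C')\,yz+(2\beta-C\beta^2)\,\sigma\rho+c\rho^{2+\eta}\ ,\\
\cB(w_+,w_+)&\ge c\beta\sigma^{1/2}\rho^{3/2}-C\sigma\rho+c\rho^{2+\eta}\ .
\end{align*}
For small fixed $\beta$ the first line is at least $\beta\sigma^2+c\rho^{2+\eta}$. In the second line, the sum of the first two terms is negative only when $\rho=O(\sigma)$, so it is at least $-C_0\sigma^2$.
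\end{pf}

\subsubsection{The comparison}

We now prove Proposition~\ref{prop}. With $p$ from Lemma~\ref{lem_rough}, set $\kappa=1/(12p+4)$. Apply Lemma~\ref{lem_bar} with some $\eta<\kappa$, and decrease $\rho_0$ so that $2\rho_0<\gp-\Hp$. Take $\sigma^2=\Delta/C_0$ in $w_+$ and $\sigma^2=C_0\Delta$ in $w_-$. Then $\sigma\asymp\sqrt\delta$ and
\begin{equation}
\pm\big[\cB(w_\pm,w_\pm)+\Delta\big]\ge c\rho^{2+\eta}\qquad\text{whenever }\rho\le\rho_0\ .
\label{eq_strict}
\end{equation}
Let $\rho_1<\rho_0$ be a small constant. For each barrier define $t_0<t_1<t_2$ by $y(t_0)=\rho_0$ and $y(t_1)=z(t_2)=\rho_1$. We claim that, with a constant $K$ chosen for each barrier and for small $\delta$,
\begin{equation}
\pm(w_\pm-u)\ge0\qquad\text{on }[t_0,t_2]\ .
\label{eq_trap}
\end{equation}
We choose $\rho_1$ first, then $K$, then the range of $\delta$. The constants in the error terms below do not depend on $\rho_1$ or $K$.

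\emph{The initial interval.} For $w_+$, Lemma~\ref{lem_rough}(b) lets us take $K$ so large that $t_0\ge1$ and $u(t_0)\le\rho_1/4\le w_+(t_1)$. For $w_-$, take $K$ so small that $t_1<1$. Then $u=\gamma-\Hp>2\rho_0\ge w_-$ on $[t_0,t_1]$. In both cases (\ref{eq_trap}) holds on $[t_0,t_1]$.

\emph{The first crossing.} Suppose that (\ref{eq_trap}) fails for $w=w_\pm$, and let $t\in[t_1,t_2]$ be the infimum of the points of failure. Then $u(t)\le w(t)\le u(t-)$, with equalities in the case of $w_+$. Writing $\Omega(ds)=-w'(s)\,ds$, we get
\begin{equation}
\pm\big(\Omega(s,t]-\Pi(s,t]\big)\ge0\qquad(t_0\le s\le t)\ .
\label{eq_dom}
\end{equation}
Since $|w(t)|\le2\rho_1$, (B4) makes $r(t)$ as small as we wish when $\rho_1$ and $\delta$ are small. Lemma~\ref{lem_rough}(a) gives $|u(t)-w(t)|\le Cr(t)^2$. Hence, with $\rho=\rho(t)$,
\[
r(t)\asymp\rho\ ,\qquad u(t)^2=w(t)^2+O(\rho^3)\ .
\]
Put $\theta=\rho^\kappa$, $m=\theta^4t$ and $t'=(1-\theta^3)t$. Since $a<1/2$, we have $t_0/t=(y/\rho_0)^{1/a}\le C\rho^2$, so $m\ge t_0$. Lemma~\ref{lem_rough}(a) also gives $r(m)^3=O(\rho^{3-12p\kappa})=O(\rho^2\theta)$.

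The sections of $D(m,t)$ and $D(m,t')$ are intervals $(s,t]$ with $s\ge m$, and $\Omega$ is positive on $(m,t]$. Applying (\ref{eq_dom}) to one coordinate at a time shows that $\pm(\Omega^{\otimes2}-\Pi^{\otimes2})$ gives non-negative mass to both sets.

Let $I=\Omega^{\otimes2}(D(0,t))$. Both sets have $\Omega^{\otimes2}$-measure $I+O(\rho^2\theta)$. Indeed, in these sets and in $D(0,t)$ the larger coordinate exceeds $t/4$, where $|w'|\le C\rho/t$. Removing the pairs with a coordinate at most $m$ costs at most $C(\rho/t)\int_0^ms|w'(s)|\,ds=O(\rho^2\theta^2)$. Adding the strip $t'<s+s'\le t$ costs at most $C\rho\theta^3\,\Omega(m,t]=O(\rho^2\theta)$.

\emph{The lower barrier.} The event $\cE_t$ contains $\cE(m,t)$. By (B2),
\begin{equation}
\E[W;\cE_t]\ge I-C\rho^2\theta\ .
\label{eq_low}
\end{equation}

\emph{The upper barrier.} Let $Z$ be one plus the sum of the points not exceeding $m$. It is independent of the larger points. By (\ref{eq_dom}),
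\[
\E Z=1+\int_0^m\Pi(s,m]\,ds\le Ct_0+\int_{t_0}^m\Omega(s,t]\,ds\le C(\rho^2+\rho\theta^2)\,t\ .
\]
If $\cE_t$ occurs and $\cE(m,t')$ does not, then one of three things happens.
\begin{itemize}
\item[$\bullet$] $Z>\theta^3t$. As $m\ge1$, this forces $1+l>1/\theta$. The probability is $O(\rho^3)$, because $l$ has bounded moments of all orders.
\item[$\bullet$] At least three points lie in $(m,t]$. The probability is at most $\Pi(m,t]^3=O(\rho^2\theta)$.
\item[$\bullet$] $Z\le\theta^3t$ and some point lies in $(t-Z,t]$. By (\ref{eq_dom}) the probability is at most $C\rho\,\E Z/t=O(\rho^2\theta)$.
\end{itemize}
Together with (B2), this gives
\begin{equation}
\E[W;\cE_t]\le I+C\rho^2\theta\ .
\label{eq_up}
\end{equation}

Insert (\ref{eq_low}) or (\ref{eq_up}) in (B1), and recall that $\cB(w,w)=(1-\lambda)w^2-I$. In either case
\[
\pm\big[\cB(w_\pm,w_\pm)+\Delta\big]\le C\rho^{2+\kappa}\ .
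\]
As $\kappa>\eta$ and $\rho\le\rho_1$, this contradicts (\ref{eq_strict}) for small $\rho_1$. The claim (\ref{eq_trap}) is proved.

\emph{The exponents.} Let $|v|\le\rho_1/4$. Each barrier takes the value $v$ at one point of its interval $(t_1,t_2)$, and $t(v)$ lies between these two points by (\ref{eq_trap}). At such a point $\rho\asymp|v|+\sqrt\delta$, with $\rho=y$ if $v\ge0$ and $\rho=z$ if $v\le0$. Inverting (\ref{eq_yz}) gives
\[
t=Ky^{-1/a}=K\sigma^{-1/a-1/b}z^{1/b}\ ,
\]
which is the stated estimate because $\sigma^{-1/a-1/b}\asymp\delta^{-\nu}$. For the other levels, Lemma~\ref{lem_rough}(b) gives $t(v)\asymp1$ if $v>\rho_1/4$, and $t(v)\asymp t(-\rho_1/4)$ if $v<-\rho_1/4$. Finally, at fixed $t$ we have $z\to0$ and $t_2\to\infty$ as $\delta\to0$. So (\ref{eq_trap}) also gives the last assertion of Proposition~\ref{prop}. \hfill$\square$

\subsection{$k$-XORSAT and $q$-COL}
\label{sec_xor}

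Take $W=2e^{\Hp}$. Equation~(\ref{eq_scalar}) reads
\[
\PP(\cE_t)=\Phi_\gamma(H(t))\ ,\qquad \Phi_\gamma(H)=(H/\gamma)^{1/d}-1+e^{-H}\ .
\]
At $(\gp,\Hp)$, Eq.~(\ref{eq_thr}) gives $\Phi=\Phi'=0$, $\ \Phi''=(1-\lambda)e^{-\Hp}$ and $\partial_\gamma\Phi<0$. So (B1) is Taylor's formula. Property (B2) follows from
\[
\PP(\cE(m,t'))=\tfrac12e^{-H(m)}\,\Pi^{\otimes2}(D(m,t'))\ ,\qquad \Pi^{\otimes2}(D(m,t'))\le(u(m)-u(t))^2\ .
\]
Property (B3) holds because $\Phi_{\gp}$ vanishes only at $0$ and $\Hp$, and (B4) follows from (\ref{eq_step}).

It remains to translate Proposition~\ref{prop}. We have $n_\epsilon=t(v)$, where $v=\gamma\epsilon^d-\Hp$ for XORSAT and $v=\gamma\epsilon-\Hp$ for COL. In both cases $|v|+\sqrt\delta\asymp|\epsilon-\php|+\sqrt\delta$. The signs of $v$ and $\epsilon-\php$ agree unless both are $O(\delta)$, and in that range the two lines of (\ref{eq_main}) have the same order. The estimate at the threshold follows from the continuity of $Q(n)$ in $\gamma$. This proves Theorem~\ref{thm} for these two models.

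\subsection{$k$-SAT}

Assume (F). The translation just given for XORSAT applies again, so it suffices to check (B1)--(B4) and the continuity of $Q(n)$. Note that $\Hp<\gp$, since $N=1$ with positive probability.

The derivatives of positive order of $x$ and $\zeta$ are bounded; for $\zeta$ this is because it is a difference of two logarithms of sums of exponentials. This has two consequences for $F$, $V$ and their differentials on sets of bounded total variation. They are bounded in $|\cdot|$ when one argument is measured in $|\cdot|$ and the others in $\|\cdot\|$. After pairing with $\ell\in C_b^6$, up to three arguments may be measured in $|\cdot|$. The law $P$, on which $V$ depends linearly, counts as an argument.

\subsubsection{Weak limits}

As $\delta\to0$, the measures $\mu_t\le\oP$ are tight by (F3). If $\PP(\cE_t)\to0$, then (\ref{eq_measure}) shows that every limit point is a fixed point of $V_{\rm p}$, hence $0$ or $\varphi$. This is (B3).

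A compound Poisson law depends continuously on its intensity. By induction on $n$, the law of $(\xi,\min(N,n+1))$ converges weakly as $\delta\to0$ to its value at the threshold. So $\mu_n$ converges to its threshold value $\mu_n^{\rm p}$, and $Q(n)$ is continuous there.

Now let $t$ vary with $\delta$, and let $\mu$ be a limit point of $\mu_t$ with mass at least $\php$. The family $(\mu_t)$ is totally ordered, so $\mu$ is comparable with each $\mu_n^{\rm p}$. Either $\mu\ge\mu_n^{\rm p}\ge\varphi$ for some $n$, or $\mu\le\lim_n\mu_n^{\rm p}=\varphi$ and the masses force equality. Thus $\mu\ge\varphi$. Applied to $\mu_{t-}$ and combined with (\ref{eq_step}), this gives (B4). It also shows that $|\mu_t-\varphi|\to0$ when $r(t)\to0$.

\subsubsection{Projection on the marginal direction}

The next step is the usual Lyapunov--Schmidt reduction. Let $r=r(t)$ be small. Put $\chi=\mu_t-\varphi$ and let $v$ be its mass. Then $v=O(r)$ and $u(t)=(d\Hp/\php)v+O(r^2)$. From (\ref{eq_measure}) and $\cL^*\ell=\ell$,
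\begin{align}
J_t&=\chi-\cL_{\mu_t}\chi+O(\delta)\ ,\label{eq_J1}\\
\la\ell,J_t\ra&=-\tfrac12\la\ell,D^2V_{\rm p}(\varphi)(\chi,\chi)\ra+\la\ell,\varphi-V(\varphi)\ra+O(|\chi|^3+\delta|\chi|)\ .\label{eq_J2}
\end{align}
Errors in identities between measures are taken in $|\cdot|$. Since $J_t\ge0$ and $\inf\ell>0$, Eq.~(\ref{eq_J2}) gives $\|J_t\|=O(|\chi|^2+\delta)$. Moreover $A-\cL_{\mu_t}A=(\cL-\cL_{\mu_t})A=O(|\chi|)$. Apply (F2) to $\chi-vA$ and use (\ref{eq_J1}) to get $|\chi-vA|=O(|\chi|^2+\delta)$. As $|\chi|$ is small, it follows that $\mu_t=\varphi+vA+O(r^2)$. Expanding $F(\varphi+vA)$ then gives
\begin{equation}
\pi_t=\gp F(\varphi)+u(t)A_1+O(r^2)\ .
\label{eq_fact}
\end{equation}

Differentiating (\ref{eq_measure}) twice, we find
\[
-\la\ell,D^2V_{\rm p}(\varphi)(A,A)\ra
=\frac{d^2\Hp^2}{\php^2}\Lambda(A_1*A_1)-\frac{d(d-1)\Hp}{\php^2}\Lambda(A_2)
=\frac{d^2\Hp^2}{\php^2}\Lambda(A_1*A_1)\,(1-\lambda)\ .
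\]
Thus $\lambda<1$ by (F3), while $\lambda>0$ by positivity. Choose
\[
W=\frac{4x(\xi)\ell(\xi)}{\Lambda(A_1*A_1)}\ ,\qquad \Delta=\frac{2\la\ell,\varphi-V(\varphi)\ra}{\Lambda(A_1*A_1)}\ .
\]
Then $\Delta\asymp\delta$ by (F3), and (\ref{eq_J2}) becomes (B1). With probability $\exp(-2^d\gamma)$, independently of the points, there is no negative clause, and then $x(\xi)\ge1/2$. So $\E[W\,|\,\text{points}]\ge c$.

For (B2), put $R=r(m)+r(t)$ and $D=D(m,t')$. The marks of the points of size $i$ have intensity $\pi_{i-1}-\pi_i$, a positive measure of mass $\Pi\{i\}$. Therefore
\[
\E[W;\cE(m,t')]=\frac{\la2x\ell,\ P*e^{-\pi_m}*\Theta\ra}{\Lambda(A_1*A_1)}\ ,\qquad
\Theta=\sum_{(i,j)\in D}(\pi_{i-1}-\pi_i)*(\pi_{j-1}-\pi_j)\ .
\]
Each section of $D$ is an interval $(s,t]$ with $s\ge m$. Over it the sum telescopes to $\pi_s-\pi_t=\Pi(s,t]A_1+O(R^2)$, by (\ref{eq_fact}). Using this in each coordinate in turn gives $\Theta=\Pi^{\otimes2}(D)\,A_1*A_1+O(R^3)$. Finally $\|\Theta\|\le R^2$ and $P*e^{-\pi_m}=U+O(R)$. This proves (B2) and completes the proof of Theorem~\ref{thm}. \hfill$\square$

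\section{Conclusions and open questions}
\label{sec_conclu}

The proof shows why the relations (\ref{eq_exp}) are shared by different models. The model enters the exponents only through the curvature $1-\lambda$ in (B1). The Gamma functions come from the probability that two rearrangements, each of size at most $t$, together exceed $t$.

Condition (F) remains unverified for small $k$, including $k=3$, and we have not computed from which $k$ on Theorem~\ref{thm_k} applies. A numerical evaluation of the second factor in (\ref{eq_lambda}) would show how far the SAT exponents tabulated in~\cite{Se} should be revised. The scaling functions postulated in~\cite{MoSe,Se} were neither used nor constructed here. Nor have we addressed the passage from trees to random graphs, which~\cite{Se} proposes as a conjecture based on the cavity method.

\appendix

\section{The fold condition at large $k$}

We prove Theorem~\ref{thm_k} by showing that the map $V$ of SAT is exponentially close to the scalar map $V^0(T)=1-e^{-\gamma T^d}$. Throughout, $\gamma\le2\ln k$. The symbol $\ek$ denotes any quantity of size at most $e^{-ck}$, with $c$ independent of $k$. It absorbs polynomial factors in $k$, such as $e^\gamma$.

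\subsection{The stationary law}

Let $X=x(\xi_2)\cdots x(\xi_d)$ and $S(\xi)=\ln(1+e^\xi)$. Then
\[
\zeta=S(\xi_1)-S(\xi_1+\ln(1-X))\le X\,S(\xi_1)\ ,
\]
the inequality coming from convexity in $X$. The identity shows that $\min(\zeta,1)$ and the derivatives of $\zeta$ in $\xi_1$ are $O(X)$. So, as functions of $\xi_1$ and for $j\in\{2,6\}$,
\begin{equation}
\|f(\zeta)-f(0)\|_{C^j_b}\le CX\|f\|_{C^j_b}\ ,\qquad
\|f(\zeta)-f(0)\|_{C^2_b}\le CX^2\|f\|_{C^2_b}\quad\text{if }f'(0)=0\ .
\label{eq_small}
\end{equation}

Let $\Psi_\gamma$ be one step of the field recursion. Consider the weakly compact set of symmetric laws with $\E\xi^2\le1$. On it, $\E x^2\le1/4+\E\xi^2/16\le5/16$. The variance of $\Psi_\gamma(P)$ is $2^{d+1}\gamma\,\E\zeta^2\le C\gamma(5/8)^d=\ek$, so the set is invariant.

Interpolate linearly between the intensities of $\Psi_\gamma(P)$ and $\Psi_{\gamma'}(P')$, and let $\xi_s$ be the resulting Poisson sum. Then
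\[
\la f,\Psi_\gamma(P)-\Psi_{\gamma'}(P')\ra=2^{d+1}\int_0^1\la h_s,\gamma F(P)-\gamma'F(P')\ra\,ds\ ,
\]
where $h_s$ is the even part of $z\mapsto\E[f(\xi_s+z)-f(\xi_s)]$. Change the $d$ arguments of $F$ one at a time and use the second bound of (\ref{eq_small}). This gives
\[
|\Psi_\gamma(P)-\Psi_{\gamma'}(P')|\le\ek\,\big(|P-P'|+|\gamma-\gamma'|\big)\ .
\]
The iteration from zero fields therefore converges to a stationary law $P_\gamma$. Its variance is $\ek$, and $|P_\gamma-P_{\gamma'}|\le\ek|\gamma-\gamma'|$.

\subsection{The threshold}

Let $\mu\ge0$ have mass $T\le1$ and satisfy $\la x,\mu\ra\le3/4$. Since $\la x,\oP\ra\le5/8$, this covers $[0,\oP]$ and the nearby sub-probability measures. By (\ref{eq_small}), replacing $\zeta$ by $0$ in $F(\mu)$ or in its first two differentials costs $O(d^2(3/4)^d)$. Hence, for $j\in\{2,6\}$,
\begin{equation}
\begin{gathered}
|V(\mu)-V^0(T)\oP|\le\ek\ ,\qquad
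\|DV(\mu)^*f-(V^0)'(T)\la f,\oP\ra\|_{C^j_b}\le\ek\|f\|_{C^j_b}\ ,\\
|D^2V(\mu)(\chi,\chi)-(V^0)''(T)\la1,\chi\ra^2\,\oP|\le\ek\|\chi\|^2\ .
\end{gathered}
\label{eq_close}
\end{equation}
The second bound gives $|DV(\mu)\chi|\le\ek|\chi|$ when $\chi$ has mass zero, which implies (F2).

Let $\gamma^0$ and $T^0$ be the threshold and critical fixed point of $V^0$. Evaluating $H/(1-e^{-H})^d$ at $H=1.5\ln k$ shows that $\gamma^0\le1.6\ln k$. At $\gamma^0$, the function $T-V^0(T)$ is concave and then convex. It is at least $1/4$ at $T=1/2$, and its third derivative is polynomially bounded in $k$. It has a double zero at $T^0$, with second derivative $(d\gamma^0(T^0)^d-d+1)/T^0\ge1$. It is therefore at least $k^{-C}(T-T^0)^2$ on $[1/2,1]$.

A non-zero fixed point of $V$ has a mass $T$ with $T\le2\gamma T^d$. This forces $T\ge1/2$ and $\partial_\gamma V^0(T)\ge k^{-3}$, and the same bounds hold at $T^0$. By (\ref{eq_close}) we also have $|T-V^0(T)|\le\ek$, so such a fixed point requires $\gamma\ge\gamma^0-\ek$. Conversely, for $\gamma\ge\gamma^0+\ek$ the iterates $V^n(\oP)$ keep a mass at least $T^0$, and decrease to a non-zero fixed point. Thus $\gp=\gamma^0+\ek$. By weak compactness, $V_{\rm p}$ has a non-zero fixed point, and the quadratic bound shows that each of these has mass $T^0+\ek$. Let $\varphi$ be the largest.

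\subsection{The marginal direction}

By (\ref{eq_close}), the operator $\cL^*$ on $C^6_b$ is within $\ek$ of the rank-one projection $f\mapsto\la f,\oP\ra$. It therefore has a simple dominant eigenvalue $\omega=1+\ek$, with eigenfunction $\ell=1+\ek$, and $(\cL^*/\omega)^n$ converges in norm. The positive measures $(\cL/\omega)^n\oP$ are then Cauchy in the dual norm. They converge weakly to a non-zero eigenmeasure, which we normalize to a probability measure $A$.

We show that $\omega=1$. Below the threshold, the iterates $V^n(\oP)$ decrease to $0$. By monotonicity, every $\mu$ on a segment joining two consecutive iterates satisfies $V(\mu)\le\mu$. Letting $\gamma\uparrow\gp$, we obtain for each small $v$, of either sign, a measure $\mu\in[0,\oP]$ of mass $\php+v$ with $J=\mu-V_{\rm p}(\mu)\ge0$.

Write $\chi=\mu-\varphi=J+\cL_\mu\chi$. Positivity gives $|J|=\la1,J\ra\le|v|+|\cL_\mu\chi|$, and (\ref{eq_close}) gives $|\cL_\mu\chi|\le k^2|v|+\ek|\chi|$. Hence $|\chi|\le3k^2|v|$ and $\la\ell,\chi\ra=v(1+\ek)$. At fixed $k$ we get
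\[
0\le\la\ell,J\ra=(1-\omega)\,v\,(1+\ek)+O(v^2)\ .
\]
Both signs of $v$ are allowed, so $\omega=1$.

Next, (\ref{eq_close}) gives $\la\ell,D^2V_{\rm p}(\mu)(\chi,\chi)\ra\le-\|\chi\|^2/2$ whenever $\mu\in[0,\oP]$ has mass $T^0+\ek$ and $\chi$ has one sign. Taking $\chi=A$ gives the first part of (F3). If $\varphi+\chi$ is a non-zero fixed point, then $\chi\le0$, and Taylor's formula gives
\[
0=\la\ell,V_{\rm p}(\varphi+\chi)-V_{\rm p}(\varphi)-\cL\chi\ra\le-\|\chi\|^2/4\ .
\]
So $\chi=0$, which completes (F1). Finally, separating the dependence of $V$ on $P_\gamma$ from its explicit dependence on $\gamma$,
\[
\la\ell,\varphi-V(\varphi)\ra=\delta\,\big(\php^de^{-\Hp}+\ek\big)+O(\delta^2)\ .
\]
Since $\php^de^{-\Hp}\ge k^{-3}$, this completes (F3).

\subsection{The correction to $\lambda$}

We have $\Lambda(\pi)=\la h,\pi\ra$, where $h(z)=\int(2x\ell)(\xi+z)\,U(d\xi)$. The measure $U$ has mass $e^{-\Hp}\ge k^{-2}$ and satisfies $0\le U\le P_{\gp}$. As $P_{\gp}$ has variance $\ek$, it follows that $h'(0)/h(0)=1/2+\ek$. For $z\ge0$ and $s=1-e^{-z}$, uniformly in $k$,
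\[
h(z)/h(0)=1+(\tfrac12+\ek)\,s+O(s^2)\ .
\]
By (\ref{eq_close}), both $A$ and $\varphi/\php$ are within $\ek$ of $\oP$, hence of the point mass at $0$. Under $A_1$ or $A_2$, the variable $s=\prod_ix(\xi_i)$ therefore has mean $2^{-d}(1+\ek)$ and second moment $O(4^{-d})$. Under $A_1*A_1$ it equals $s_1+s_2-s_1s_2$, with $s_1,s_2$ independent and distributed as under $A_1$. So
\[
\frac{\Lambda(A_2)}{\Lambda(A_1*A_1)}=\frac{1+2^{-d-1}(1+\ek)}{1+2^{-d}(1+\ek)}=1-2^{-k}(1+\ek)\ ,
\]
which ends the proof of Theorem~\ref{thm_k}. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{Se} G.~Semerjian, \emph{On the freezing of variables in random constraint satisfaction problems}, J. Stat. Phys. {\bf 130}, 251 (2008); arXiv:0705.2147.

\bibitem{MoSe} A.~Montanari and G.~Semerjian, \emph{On the dynamics of the glass transition on Bethe lattices}, J. Stat. Phys. {\bf 124}, 103 (2006); arXiv:cond-mat/0509366.

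\bibitem{Go} W.~G\"otze, Z. Phys. B {\bf 56}, 139 (1984); Z. Phys. B {\bf 60}, 195 (1985).

\bibitem{Mo} M.~Molloy, \emph{The freezing threshold for $k$-colourings of a random graph}, Proc. 44th ACM Symposium on Theory of Computing (2012).

\bibitem{MoRe} M.~Molloy and R.~Restrepo, \emph{Frozen variables in random boolean constraint satisfaction problems}, arXiv:1209.4829.

\bibitem{AuCa} A.~Auffinger and D.~Cable, \emph{Pemantle's min-plus binary tree}, arXiv:1709.07849.

\bibitem{Mor} P.~S.~Morfe, \emph{Analysis of a class of recursive distributional equations including the resistance of the series-parallel graph}, arXiv:2511.11036.

\bibitem{GoSj} W.~G\"otze and L.~Sj\"ogren, \emph{General properties of certain non-linear integro-differential equations}, J. Math. Anal. Appl. {\bf 195}, 230 (1995).

\end{thebibliography}

\end{document}
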